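\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}

\title{Smooth Exact Penalty Functions on Unbounded Sets: The Limits of Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dolgopolik showed that on a compact set the calmness of the optimal value function, and the global exactness of Huyer and Neumaier's penalty function, can be checked locally at the globally optimal solutions. We study how far compactness can be weakened in this localization principle for polynomial data. We prove that it can be replaced by polyhedrality if the constraints are affine and the objective function has degree at most three and stays bounded below when the constraints are slightly relaxed. Cubic constraints are also allowed if they and the objective function are bounded below. We then construct counterexamples with affine constraints. The principle fails in degree four on every unbounded closed convex set of dimension at least two, and in degree two on every non-polyhedral closed convex cone. It fails in degree three on $A \times \R^2$ for every non-polyhedral semialgebraic closed convex set $A$, and here semialgebraicity cannot be omitted.
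\end{abstract}

\section{Introduction}

Local exactness of a penalty function usually follows from a constraint qualification. Global exactness is harder to verify, because it also depends on almost feasible points that lie far from every solution. We examine this difference for the problem
$$
  \min f(x) \quad \text{subject to} \quad c_i(x) \le 0, \quad i = 1, \ldots, m, \quad x \in A, \eqno{(\mathcal{P})}
$$
where $A \subset \R^n$ is closed, and $f$ and $c_i$ are polynomials. An equality is written as two inequalities. The problem is always assumed to be feasible, and $f^*$ denotes its optimal value. The constraint violation and the optimal value function are
$$
  r(x) = \Big( \sum_{i=1}^m \max\{ c_i(x), 0 \}^2 \Big)^{1/2}, \qquad
  h(t) = \inf\{ f(x) \mid x \in A, \ r(x) \le t \}, \quad t \ge 0.
$$
The smooth penalty function of Huyer and Neumaier \cite{HN}, in the form studied by Dolgopolik \cite{D}, is
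\begin{equation} \label{Pen}
  F_{\lambda}(x, \mu) = \begin{cases}
    f(x) + \frac{1}{\mu} \phi(r(x)^2) + \lambda \beta(\mu), & \text{if } \mu > 0, \\
    f(x), & \text{if } \mu = r(x) = 0, \\
    + \infty, & \text{otherwise}.
  \end{cases}
\end{equation}
Here $\phi \colon \R_+ \to [0, +\infty]$ and $\beta \colon \R_+ \to \R_+$ are non-decreasing and vanish only at zero, and $\phi$ is finite near zero.

Suppose that $A$ is compact. By \cite[Theorem~2]{D}, the function $h$ is calm from below if and only if the problem is calm at each of its globally optimal solutions. Corollary~1 and Theorem~4 of \cite{D} turn this into conditions for the global exactness of $F_\lambda$. Results of this kind are now called \emph{localization principles}. In later versions compactness is replaced by the boundedness of a sublevel set or of a family of minimizers of the penalty function \cite{DUnif, DExt}, or by well-posedness \cite{DWell}. Other criteria for unbounded sets, including ones for non-degenerate polynomials, are given in \cite{JPT}. All of these impose a condition on the individual problem that has to be verified separately.

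We ask for which sets, and for which degrees of the data, no such condition is needed beyond boundedness from below. The corresponding question on the existence of solutions is classical. A polynomial that is bounded below on a polyhedron attains its infimum if it is quadratic \cite{FW} or cubic \cite{ABS, Klatte19}, but need not if it is quartic. Attainment, however, does not control the solutions of perturbed problems, which may escape to infinity. For quadratic programs the optimal value is nevertheless Lipschitz continuous under mild assumptions \cite{Klatte85}. We know of no such result for cubic programs, although we could not consult the Russian monograph \cite{BA} on stability in polynomial programming.

Our aim is to locate the point at which localization breaks down. On the positive side, we show that finitely many cubic polynomials that are bounded below on a polyhedron can be decreased simultaneously by moving into a fixed ball. This gives the localization principle for cubic problems on polyhedra. In particular, for affine constraints and the usual $\phi$ and $\beta$, the function $F_\lambda$ is globally exact as soon as it is bounded below. On the negative side, we show that neither the degree nor polyhedrality can be relaxed. The examples are general enough to characterize the sets on which the principle holds for affine constraints in three cases:
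\begin{enumerate}
\item in degree four or higher, among all closed convex sets;
\item in degrees two and three, among closed convex cones;
\item in degree three, among products of a semialgebraic closed convex set and $\R^2$.
\end{enumerate}

Section~\ref{SecCompact} contains the substitute for compactness and a Lipschitz stability result for cubic programs. The localization principle is derived in Section~\ref{SecLoc}. Section~\ref{SecLimits} is devoted to the counterexamples and the characterizations.

\section{What Can Replace Compactness?}
\label{SecCompact}

Compactness is used in \cite{D} to keep the points that violate exactness from running off to infinity. It would be enough to replace each such point by a point of a fixed ball that is at least as good, in both the objective function and the constraints. We obtain the replacement by stepping back along the direction of escape. For quadratic functions this device is well known, see \cite{Auslender, BT}. It works there because the function is affine along that direction. A cubic polynomial need not be, so its slope has to be compared with its curvature.

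By a \emph{polyhedron} we mean the solution set of finitely many non-strict affine inequalities. We use Hoffman's lemma \cite{Hoffman}: for every matrix $E$ there is $\kappa > 0$ such that
$$
  \dist\big( x, \{ z \mid Ez \le e \} \big) \le \kappa \, | \max\{ Ex - e, 0 \} |
$$
for all $x$, and for all $e$ for which this polyhedron is nonempty. The norm $|\cdot|$ is Euclidean.

\begin{lemma} \label{LemStep}
Let $Q \subset \R^n$ be a polyhedron, and let $p$ be a polynomial of degree at most three that is bounded below on every half-line contained in $Q$. Suppose that $x_k \in Q$, $|x_k| \to \infty$, $x_k / |x_k| \to d$ and $\sup_k p(x_k) < \infty$. Then $x_k - d \in Q$ and $p(x_k - d) \le p(x_k)$ for all large $k$.
\end{lemma}

\begin{proof}
Write $Q = \{ x \mid Ex \le e \}$, and introduce the polyhedral cone
$$
  C = \{ (x, \tau) \in \R^{n+1} \mid Ex \le \tau e, \ \tau \ge 0 \}.
$$
Let $P$ be the cubic form on $\R^{n+1}$ with $P(x, 1) = p(x)$. If $(v, 0) \in C$, then $v$ is a recession direction of $Q$, and $P(v, 0)$ is the coefficient of $t^3$ in $p(x_1 + tv)$. Hence $P(v, 0) \ge 0$. The point $\widehat d = (d, 0)$ belongs to $C$, and $P(\widehat d) = \lim p(x_k) / |x_k|^3 \le 0$. So $P(\widehat d) = 0$, and
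$$
  P(z + t \widehat d) = P(z) + t \, b(z) + t^2 a(z),
$$
where $b$ is a quadratic form and $a$ is a linear form.

For each $z = (x, \tau) \in C$ this function of $t$ is bounded below on $\R_+$. Indeed, it is non-negative if $\tau = 0$, and it equals $\tau^3 p(x/\tau + td/\tau)$ if $\tau > 0$. Therefore $a \ge 0$ on $C$, and $b \ge 0$ on the polyhedral cone $C_0 = \{ z \in C \mid a(z) = 0 \}$.

Let $z'$ be the projection of $z \in C$ onto $C_0$. Then $|z'| \le |z|$ and $b(z') \ge 0$, and Hoffman's lemma gives $|z - z'| \le \kappa a(z)$. Since $|b(z) - b(z')|$ is at most a constant times $|z + z'| \, |z - z'|$, there is $K > 0$ such that
\begin{equation} \label{SlopeCurv}
  b(z) \ge - K |z| \, a(z) \quad \forall z \in C.
\end{equation}

Put $\varepsilon = 1/(K+2)$, $\rho_k = |x_k|$, $t_k = (1 - \varepsilon) \rho_k$ and $w_k = (x_k - t_k d, 1)$. We claim that $w_k \in C$ for large $k$. If a row $E_j$ of $E$ satisfies $E_j d = 0$, then $E_j(x_k - t_k d) = E_j x_k \le e_j$. Otherwise $E_j d < 0$, and $E_j (x_k - t_k d) / \rho_k \to \varepsilon E_j d < 0$. This proves the claim. Also $|w_k| \le 2 \varepsilon \rho_k$ for large $k$, so (\ref{SlopeCurv}) yields
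$$
  \frac{\partial}{\partial t} P(w_k + t \widehat d) = b(w_k) + 2 t \, a(w_k) \ge 2 (t - K \varepsilon \rho_k) \, a(w_k).
$$
The right-hand side is non-negative for $t \ge K \varepsilon \rho_k$. For large $k$ we have $t_k - 1 = (K+1) \varepsilon \rho_k - 1 \ge K \varepsilon \rho_k$. Hence $(x_k - d, 1) = w_k + (t_k - 1) \widehat d \in C$, and
$$
  p(x_k - d) = P\big( w_k + (t_k - 1) \widehat d \big) \le P\big( w_k + t_k \widehat d \big) = p(x_k). \qedhere
$$
\end{proof}

The step $-d$ does not depend on the polynomial, so the lemma applies to several polynomials at once.

\begin{theorem} \label{ThmDom}
Let $Q \subset \R^n$ be a polyhedron, and let $p_1, \ldots, p_l$ be polynomials of degree at most three, each bounded below on every half-line contained in $Q$. Then for every $M \in \R$ there is $R > 0$ with the following property. If $x \in Q$ and $\max_j p_j(x) \le M$, then there is $x' \in Q$ such that
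$$
  |x'| \le R, \qquad p_j(x') \le p_j(x), \quad j = 1, \ldots, l.
$$
\end{theorem}

\begin{proof}
If no such $R$ exists, there are $y_k \in Q$ with $\max_j p_j(y_k) \le M$ for which the nonempty closed set
$$
  S_k = \{ x \in Q \mid p_j(x) \le p_j(y_k), \ j = 1, \ldots, l \}
$$
has a point of least norm $x_k$ with $|x_k| > k$. Pass to a subsequence along which $x_k / |x_k| \to d$. By Lemma~\ref{LemStep}, $x_k - d \in S_k$ for large $k$. But $|x_k - d|^2 = |x_k|^2 - 2 \langle x_k, d \rangle + 1 < |x_k|^2$ for large $k$, a contradiction.
\end{proof}

The case $l = 1$ is the attainment theorem of \cite{ABS, Klatte19}. Several polynomials give control over perturbations.

\begin{corollary} \label{CorLip}
Let $A \subset \R^n$ be a polyhedron, $B$ a linear map, $f$ a polynomial of degree at most three, and
$$
  v(u) = \inf\{ f(x) \mid x \in A, \ Bx = u \}.
$$
Suppose that $v$ is finite at every point of a bounded polyhedron $U$. Then there is $R > 0$ such that for each $u \in U$ the infimum is attained at a point of norm at most $R$. Moreover, $v$ is Lipschitz continuous on $U$.
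\end{corollary}

\begin{proof}
Denote $A_u = \{ x \in A \mid Bx = u \}$ and $Q = \{ x \in A \mid Bx \in U \}$. Since $U$ is bounded, each half-line in $Q$ lies in one set $A_u$, so $f$ is bounded below on it. By Hoffman's lemma,
\begin{equation} \label{Fibres}
  \dist(x, A_u) \le \kappa |Bx - u| \quad \forall x \in A \quad \forall u \in U.
\end{equation}
Thus all the sets $A_u$, $u \in U$, meet one ball, and $v$ is bounded above on $U$.

Apply Theorem~\ref{ThmDom} on $Q$ to $f$ and the components of $B$ and $-B$, with $M$ greater than $\sup_U v$ and $\sup_{u \in U} |u|$. The point $x'$ satisfies $Bx' = Bx$. So $v(u)$ is the minimum of $f$ on the compact set $\{ x \in A_u \mid |x| \le R \}$.

Take a minimizer $x$ in this set and $u' \in U$. By (\ref{Fibres}) there is a point of $A_{u'}$ within distance $\kappa |u - u'|$ of $x$. Hence $v(u') \le v(u) + L \kappa |u - u'|$, where $L$ is a Lipschitz constant of $f$ on the ball of radius $R + \kappa \operatorname{diam} U$.
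\end{proof}

\begin{remark}
(i) Take $f(u, y) = \sum_i u_i (\langle a_i, y \rangle - b_i)^2$, with $u$ in the standard simplex, and $B(u, y) = u$. Then Corollary~\ref{CorLip} reduces to the known fact that weighted least squares solutions are bounded independently of the weights \cite{Stewart, Todd}.

(ii) The set $U$ cannot be an arbitrary compact convex set. For $f(u, y) = u_1 y^2 - 2 u_2 y$ the function $v$ is finite on $\{ u_2^2 \le u_1 \le 1 \}$. It equals $0$ at the origin and $-1$ on the rest of the parabola $u_1 = u_2^2$.
\end{remark}

\section{Localization Principle for Cubic Problems}
\label{SecLoc}

We recall the notions of \cite{D}, specialized to the perturbation $r(x) \le t$.

\begin{definition}
The problem $(\mathcal{P})$ is \emph{$\beta$-calm} at a globally optimal solution $x^*$ if, for some $\lambda \ge 0$,
$$
  f(x) \ge f^* - \lambda \beta(r(x)) \quad \text{for all } x \in A \text{ near } x^*.
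$$
The function $h$ is \emph{$\beta$-calm from below} if, for some $\lambda \ge 0$, one has $h(t) \ge h(0) - \lambda \beta(t)$ for all small $t \ge 0$. When $\beta(t) \equiv t$, we say \emph{calm}.
\end{definition}

\begin{definition}
The function $F_\lambda$ is \emph{exact at $x^*$} if, for some $\lambda \ge 0$, the point $(x^*, 0)$ is a local minimizer of $F_\lambda$ on $A \times \R_+$. It is \emph{globally exact} if, for some $\lambda \ge 0$, it attains its minimum on $A \times \R_+$ and all its minimizers have $\mu = 0$.
\end{definition}

Since $F_\lambda(x, \mu)$ increases strictly with $\lambda$ wherever it is finite and $\mu > 0$, global exactness means that $(\mathcal{P})$ has a globally optimal solution and $F_\lambda \ge f^*$ on $A \times \R_+$ for some $\lambda$. The usual requirement on $\phi$ and $\beta$ is that, for some $\phi_0, \beta_0 > 0$,
\begin{equation} \label{Growth}
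  \phi(t) \ge \phi_0 t, \quad \beta(t) \ge \beta_0 t \quad \text{for all small } t \ge 0.
\end{equation}
Under (\ref{Growth}), calmness at $x^*$ implies exactness at $x^*$. As in \cite[Theorem~3]{D}, this follows from the inequality $- L r + \phi_0 r^2 / \mu + \lambda \beta_0 \mu \ge 0$, valid for $4 \phi_0 \beta_0 \lambda \ge L^2$.

The following assumption takes the place of compactness.

\begin{assumption} \label{Asm}
The set $A$ is a finite union of polyhedra, and $f, c_1, \ldots, c_m$ have degree at most three. For some $\delta > 0$, the function $f$ and all non-affine $c_i$ are bounded below on
$$
  T_\delta = \{ x \in A \mid c_i(x) \le \delta \text{ for all affine } c_i \}.
$$
\end{assumption}

If all constraints are affine, the second part says only that $h(t) > - \infty$ for some $t > 0$, which is necessary for $h$ to be calm from below. Complementarity constraints $x_i x_j \le 0$ on the non-negative orthant are examples of admissible non-affine constraints.

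\begin{proposition} \label{PrpRed}
Under Assumption~\ref{Asm} the problem has the following property.
\begin{itemize}
\item[\textup{(R)}] There is $\delta > 0$ such that for every $M$ there is $R > 0$ for which any $x \in A$ with $f(x) \le M$ and $r(x) \le \delta$ admits a point $x' \in A$ with
$$
  |x'| \le R, \quad f(x') \le f(x), \quad r(x') \le r(x).
$$
\end{itemize}
\end{proposition}

\begin{proof}
Write $T_\delta$ as a finite union of polyhedra $Q$, on each of which every affine $c_i$ is either non-negative or non-positive. On each $Q$ apply Theorem~\ref{ThmDom}, with the bound $\max\{ M, \delta \}$, to $f$, the non-affine $c_i$, and those affine $c_i$ that are non-negative on $Q$. A point $x \in A$ with $r(x) \le \delta$ lies in some $Q$ and satisfies $c_i(x) \le \delta$ for all $i$. On passing from $x$ to $x' \in Q$, the listed functions do not increase, and the remaining constraints stay satisfied.
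\end{proof}

We can now extend Theorem~2 and Corollary~1 of \cite{D}.

\begin{theorem} \label{ThmLoc}
Let Assumption~\ref{Asm} hold or, more generally, let $A$ be closed and property \textup{(R)} hold. Then:
\begin{enumerate}
\item the problem $(\mathcal{P})$ has a globally optimal solution;
\item $h$ is $\beta$-calm from below if and only if $(\mathcal{P})$ is $\beta$-calm at every globally optimal solution;
\item $F_\lambda$ is globally exact if and only if it is exact at every globally optimal solution and $F_{\lambda_0}$ is bounded below on $A \times \R_+$ for some $\lambda_0 \ge 0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (R), a minimizing sequence of feasible points can be replaced by a bounded one. This proves the first statement. In the other two statements necessity is immediate, so we prove sufficiency.

Suppose that $h$ is not $\beta$-calm from below. Then there are $t_k \to 0$ and $x_k \in A$ with $r(x_k) \le t_k$ and $f(x_k) < f^* - k \beta(t_k)$. By (R) we may take $\{ x_k \}$ bounded. Any cluster point $x^*$ is feasible and satisfies $f(x^*) \le f^*$, so it is a globally optimal solution. Since $f(x_k) < f^* - k \beta(r(x_k))$, the problem is not $\beta$-calm at $x^*$.

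Now suppose that $F_{\lambda_0} \ge \gamma > - \infty$ on $A \times \R_+$, but $F_\lambda$ is not globally exact. For each integer $k > \lambda_0$ choose $x_k \in A$ and $\mu_k \ge 0$ with $F_k(x_k, \mu_k) < f^*$. Then $\mu_k > 0$, $f(x_k) < f^*$, and $\phi_k = \phi(r(x_k)^2)$ is finite. From $\gamma + (k - \lambda_0) \beta(\mu_k) < f^*$ we get $\mu_k \to 0$. Comparing $F_k(x_k, \mu_k) < f^*$ with $F_{\lambda_0}(x_k, 1) \ge \gamma$ gives
$$
  \Big( \frac{1}{\mu_k} - 1 \Big) \phi_k \le f^* - \gamma + \lambda_0 \beta(1).
$$
Hence $\phi_k \to 0$, and so $r(x_k) \to 0$. By (R) and the monotonicity of $\phi$, we may again take $\{ x_k \}$ bounded. A cluster point $x^*$ is a globally optimal solution. For each fixed $\lambda$ and all $k \ge \lambda$ we have $F_\lambda(x_k, \mu_k) < f^* = F_\lambda(x^*, 0)$, so $F_\lambda$ is not exact at $x^*$.
\end{proof}

For affine constraints the local conditions hold automatically.

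\begin{corollary} \label{CorAff}
Let $A$ be a finite union of polyhedra, let $f$ have degree at most three, and let all $c_i$ be affine.
\begin{enumerate}
\item The function $h$ is calm from below if and only if $h(t) > -\infty$ for some $t > 0$.
\item Under \textup{(\ref{Growth})}, the function $F_\lambda$ is globally exact if and only if it is bounded below on $A \times \R_+$ for some $\lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
Only sufficiency needs proof. If $F_\lambda(\cdot, 1)$ is bounded below on $A$, then $h(t) > - \infty$ whenever $\phi(t^2)$ is finite. So Assumption~\ref{Asm} holds in both cases.

Let $x^*$ be a globally optimal solution. Every $x \in A$ near $x^*$ lies in one of those polyhedra forming $A$ that contain $x^*$. By Hoffman's lemma there is a feasible point within distance $\kappa r(x)$ of $x$. Thus $f(x) \ge f^* - L \kappa r(x)$, where $L$ is a Lipschitz constant of $f$ near $x^*$. The problem is therefore calm at $x^*$, and Theorem~\ref{ThmLoc} applies.
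\end{proof}

The lower bound on the non-affine constraints in Assumption~\ref{Asm} cannot be dropped, even for a single quadratic constraint.

\begin{example}
Minimize $w(1 - w)$ over $(s, y, w) \in \R^2 \times [0, 2]$ subject to $s = 0$ and $w - sy \le 0$. All feasible points have $w = 0$, so $f^* = 0$. The objective function is non-negative on $A$ near each of them, so the problem is calm there. However, the points $(t, 2/t, 2)$ show that $h(t) = -2$ for every $t > 0$.
\end{example}

\section{Sets on Which Localization Fails}
\label{SecLimits}

From now on all constraints are affine, and we vary the set and the degree.

\begin{definition}
A nonempty closed set $A$ has the \emph{localization property of degree $k$}, written $(L_k)$, if the following is true for every polynomial $f$ of degree at most $k$ and every finite family of affine constraints. If $(\mathcal{P})$ has a globally optimal solution, is calm at every such solution, and satisfies $h(t) > - \infty$ for some $t > 0$, then $h$ is calm from below.
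\end{definition}

Compact sets have $(L_k)$ for all $k$ by \cite[Theorem~2]{D}, and polyhedra have $(L_3)$ by Corollary~\ref{CorAff}. Each counterexample in the three theorems below satisfies the hypotheses of the definition and has a gap:
\begin{equation} \label{Gap}
  \lim_{t \to +0} h(t) < h(0).
\end{equation}
A gap cannot be repaired by changing the penalty terms. If $\phi$ and $\beta$ are continuous at zero, then letting first $r(x)$ and then $\mu$ tend to zero gives $\inf F_\lambda < f^*$ for every $\lambda$. Yet under (\ref{Growth}) the function $F_\lambda$ is exact at every globally optimal solution. It is also bounded below if $\phi = +\infty$ beyond a small enough threshold, as in the original construction \cite{HN}.

We first show that degree three is the limit. The example adapts the classical quartic that does not attain its infimum \cite{FW}.

\begin{theorem} \label{ThmQuartic}
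Let $A \subset \R^n$ be a nonempty closed convex set, and let $k \ge 4$. Then $A$ has $(L_k)$ if and only if it is compact or one-dimensional.
\end{theorem}

\begin{proof}
Let $A$ be one-dimensional and $h(t) > - \infty$ for some $t > 0$. For small $\delta$ the set $T_\delta$ is a closed interval of a line, and $f$ is bounded below on it. Either $f$ is constant on $A$, and then $h$ is constant, or $f$ has bounded sublevel sets on $T_\delta$. In the second case (R) holds with $x' = x$, and Theorem~\ref{ThmLoc} applies.

Let $A$ be unbounded and of dimension at least two. Choose a recession direction $d \ne 0$ and points $x_0, x_1 \in A$ such that $x_1 - x_0$ is not parallel to $d$. There are affine functions $s$ and $y$ that take the values $\sigma$ and $\eta$ at the point $x_0 + \sigma (x_1 - x_0) + \eta d$. This point belongs to $A$ for $\sigma \in [0, 1]$ and $\eta \ge 0$. Consider the problem
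$$
  \min \, \big( s(x) y(x) - 1 \big)^2 \quad \text{subject to} \quad s(x) = 0, \quad x \in A.
$$
Every feasible point is optimal, and $f^* = 1$. Since $f \ge 1 - 2 |y| \, r$, the problem is calm at all these points. But $f \ge 0$, and $f$ vanishes for $\sigma \in (0, 1]$ and $\eta = 1/\sigma$. Thus $h(t) = 0$ for every $t > 0$.
\end{proof}

One might hope to save the quartic case by assuming that there is no gap. This does not help either, for any fixed power $\beta(t) = t^\theta$.

\begin{example}
Fix $N \ge 1$. On $A = \R^{N+4}$, with coordinates $s, z, w, y_0, \ldots, y_N$, impose the constraint $s = 0$ and minimize the quartic
$$
  f = q(z, w) + (s y_N - w)^2 + (z y_0 - w)^2 + \sum_{j=1}^N (y_j - y_{j-1}^2)^2,
$$
where $q(z, w) = w^2 (1 - w)^2 + z^2 - zw$. The function $q$ is coercive, so $f$ is bounded below. For $s = 0$ we have $f \ge w^2 + z^2 - zw \ge 0$, so $f^* = f(0) = 0$. The problem is calm at every solution because $f$ is locally Lipschitz continuous.

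The function $h$ is continuous at zero. Otherwise there is a sequence of points with $s \to 0$ and $f \le - \varepsilon < 0$. Along it $q \le - \varepsilon$, so $z$ and $w$ are bounded, $zw \ge \varepsilon$, and $z$ stays away from zero. The remaining squares in $f$ are bounded too, and hence so are $y_0, y_1, \ldots, y_N$ in turn. Then $s y_N \to 0$ and $f \ge w^2 + z^2 - zw - o(1) \ge - o(1)$, a contradiction.

On the other hand, take $s > 0$, $w = 1$, $z = s^{2^{-N}}$ and $y_j = z^{-2^j}$. Then $f = z^2 - z$, so $h(t) \le - \frac12 t^{2^{-N}}$ for small $t$. Thus $h$ is not $\beta$-calm from below for $\beta(t) = t^\theta$ with $\theta > 2^{-N}$.
\end{example}

We turn to the role of polyhedrality. By Mirkil's theorem \cite{Mirkil}, a closed convex cone in $\R^n$ is polyhedral if all its images under linear maps into $\R^2$ are closed. This theorem was applied to the attainment of quadratic infima in \cite{MNS}, and we borrow the idea from there.

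\begin{theorem} \label{ThmCone}
For a nonempty closed convex cone $A \subset \R^n$ the following are equivalent: $A$ has $(L_2)$; $A$ has $(L_3)$; $A$ is polyhedral.
\end{theorem}

\begin{proof}
It remains to show that a non-polyhedral cone does not have $(L_2)$. Choose a linear map $\Lambda \colon \R^n \to \R^2$ and a point $v$ that lies in the closure of the cone $\Lambda(A)$ but not in $\Lambda(A)$. Then $v \ne 0$, and after a linear change of coordinates $v = (0, 1)$. Write $\Lambda x = (s(x), w(x))$ and consider the problem
$$
  \min \, w(x) \big( 1 - w(x) \big) \quad \text{subject to} \quad s(x) = 0, \quad 0 \le w(x) \le 2, \quad x \in A.
$$
No positive multiple of $v$ lies in $\Lambda(A)$. So the feasible points, among which is the origin, all have $w = 0$, and $f^* = 0$. Near such a point $f \ge 0$ if $w \ge 0$, and $f \ge - 2 |w| \ge - 2r$ if $w < 0$. Hence the problem is calm at every solution. A bound on $r$ is a bound on $w$, so $h$ is finite. Finally, there are $x_k \in A$ with $\Lambda x_k \to 2v$. They satisfy $r(x_k) \to 0$ and $f(x_k) \to -2$, which gives (\ref{Gap}).
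\end{proof}

In degree three, even a compact set with a curved boundary loses the localization property once two free variables are added. To prove this we need to find a point of quadratic contact. The facts on semialgebraic sets used below can be found in \cite{BCR}.

\begin{lemma} \label{LemCurv}
Let $A \subset \R^n$ be a semialgebraic closed convex set that is not a polyhedron. Then there are a point $x_0 \in A$, a neighbourhood $V$ of $x_0$, a constant $K > 0$, and affine functions $a$ and $z$ vanishing at $x_0$, such that:
\begin{enumerate}
\item $z(x)^2 \le K a(x)$ for all $x \in A \cap V$;
\item there are $x_k \in A$ with $x_k \to x_0$ and $z(x_k)^2 \ge 2 a(x_k) > 0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Working in the affine hull, we may assume that $A$ has interior points. Its boundary is then a semialgebraic topological manifold of dimension $n - 1$. The points near which the boundary is a $C^2$ hypersurface form a dense semialgebraic subset of it, with finitely many connected components.

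Suppose that the second fundamental form vanishes on this subset. Then the boundary is covered by finitely many hyperplanes. Each open cell cut out by these hyperplanes lies inside $A$ or outside $A$. So $A$ is a finite union of polyhedra and, being convex, is a polyhedron. This is excluded.

Thus, in suitable affine coordinates $(\xi, a) \in \R^{n-1} \times \R$, the set $A$ is locally the epigraph of a convex $C^2$ function $\psi(\xi)$ whose Hessian is not identically zero. Choose a point where the Hessian has the largest rank. After another affine change of coordinates this point is $\xi = 0$, with $\psi(0) = 0$ and $\nabla \psi(0) = 0$. Let $x_0 = (0, 0)$.

The rank of the Hessian is constant near $0$. By the constant rank theorem, the set $\{ \nabla \psi = 0 \}$ is near $0$ a manifold with tangent space $W = \ker \nabla^2 \psi(0)$ at $0$. It is also the set of minimizers of $\psi$, so it is convex. Therefore it coincides with $W$ near $0$, and both $\psi$ and $\nabla \psi$ vanish there. The Hessian is uniformly positive definite on $W^\perp \ne \{ 0 \}$ near $0$. Taylor's formula in the directions of $W^\perp$ now gives $\psi(\xi) \ge \nu \dist(\xi, W)^2$ near $0$, for some $\nu > 0$.

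Take a unit vector $e \in W^\perp$ and put $z = \alpha \langle e, \xi \rangle$. The first statement holds with $K = \alpha^2 / \nu$. Since $0 < \psi(e/k) = O(k^{-2})$, the second holds with $x_k = (e/k, \psi(e/k))$ if $\alpha$ is large enough.
\end{proof}

\begin{theorem} \label{ThmCyl}
Let $A \subset \R^n$ be a nonempty semialgebraic closed convex set. Then $A \times \R^2$ has $(L_3)$ if and only if $A$ is a polyhedron.
\end{theorem}

\begin{proof}
If $A$ is a polyhedron, apply Corollary~\ref{CorAff}. Otherwise use Lemma~\ref{LemCurv}, and choose a closed cube $V_0$ centred at $x_0$ and contained in the interior of $V$. On $A \times \R^2$, with points $(x, y, w)$, minimize the cubic
$$
  f(x, y, w) = a(x) y^2 - 2 w z(x) y + w
$$
subject to the affine constraints
$$
  a(x) \le 0, \qquad 0 \le w \le 1, \qquad x \in V_0.
$$
If $r$ is small enough, then $x \in V$ and $|w| \le 2$. The inequality $z^2 \le K a$ then gives $f \ge w - K w^2$. Hence $h(t) > - \infty$ for small $t$.

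At feasible points $a = z = 0$ and $f = w$. So $f^* = 0$, and the solutions are the feasible points with $w = 0$. Near a solution we have $a \ge 0$ and $|2zy| \le 1/2$. Therefore $f \ge w(1 - 2zy)$, which is non-negative if $w \ge 0$ and at least $- 2 r$ if $w < 0$. The problem is calm at every solution.

Finally, at the points $(x_k, z(x_k) / a(x_k), 1)$ we have, for large $k$,
$$
  r = a(x_k) \to 0, \qquad f = 1 - \frac{z(x_k)^2}{a(x_k)} \le -1.
$$
Thus (\ref{Gap}) holds.
\end{proof}

The last theorem is false for general convex sets, because polynomials do not detect a boundary that is flat enough.

\begin{proposition} \label{PrpFlat}
There is a compact convex set $A \subset \R^2$, not a polygon, such that $A \times \R^l$ has $(L_3)$ for every $l$.
\end{proposition}

\begin{proof}
Let $\psi(0) = 0$, and let $\psi$ on $(0, 1]$ be the piecewise affine function with values $4^{-j^2}$ at the nodes $2^{-j}$, $j \ge 0$. It is convex and positive on $(0, 1]$, and $\psi(t) = o(t^N)$ as $t \to 0$ for every $N$. The set
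$$
  A = \{ \xi \in \R^2 \mid 0 \le \xi_1 \le 1, \ \psi(\xi_1) \le \xi_2 \le 1 \}
$$
is compact and convex, and is not a polygon.

We claim that for every closed semialgebraic set $S \supset A$ there is a union $A'$ of two polygons with $A \subset A' \subset S$. The function
$$
  \omega(t) = \sup \big( \{ 0 \} \cup \{ \eta \in [0, 1] \mid (t, \eta) \notin S \} \big)
$$
is semialgebraic, and $0 \le \omega \le \psi$. A semialgebraic function that is $o(t^N)$ for every $N$ vanishes on some interval $(0, \varepsilon]$. Since $S$ is closed, it contains $[0, \varepsilon] \times [0, 1]$. The union of this rectangle and the polygon $A \cap \{ \xi_1 \ge \varepsilon \}$ is the required set.

Now consider a problem on $A \times \R^l$ with affine constraints and an objective function of degree at most three. Suppose that $h(t) > - \infty$ for some $t > 0$. Then there are $\gamma \in \R$ and $\delta > 0$ for which the set
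$$
  S = \big\{ \xi \in \R^2 \bigm| f(\xi, y) \ge \gamma \text{ for all } y \text{ with } \max_i c_i(\xi, y) < 2 \delta \big\}
$$
contains $A$. This set is semialgebraic. It is closed, since its complement is the projection of an open set. Take $A'$ as above. Then Assumption~\ref{Asm} holds on $A' \times \R^l$.

Repeat the proof of Proposition~\ref{PrpRed} on $A' \times \R^l$, adding the bounded functions $\pm \xi_1$ and $\pm \xi_2$ to the list to which Theorem~\ref{ThmDom} is applied, and enlarging the bound $M$ accordingly. The point $x'$ then has the same component $\xi$ as $x$. Hence (R) holds on $A \times \R^l$, and Theorem~\ref{ThmLoc} completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{ThmQuartic} covers all closed convex sets, whereas Theorems~\ref{ThmCone} and~\ref{ThmCyl} cover only cones and semialgebraic products. We do not have a description of all closed convex sets with $(L_2)$ or $(L_3)$. Proposition~\ref{PrpFlat} shows that the latter class contains unbounded sets whose boundary is non-polyhedral arbitrarily far from the origin.
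\end{remark}

\begin{thebibliography}{99}

\bibitem{ABS} V.~G. Andronov, E.~G. Belousov, and V.~M. Shironin. On solvability of the problem of polynomial programming (in Russian). \emph{Izv. Akad. Nauk SSSR, Tekhn. Kibernet.}, 4:194--197, 1982.

\bibitem{Auslender} A.~Auslender. Existence of optimal solutions and duality results under weak conditions. \emph{Math. Program.}, 88:45--59, 2000.

\bibitem{BA} E.~G. Belousov and V.~G. Andronov. \emph{Solvability and Stability of Problems of Polynomial Programming} (in Russian). Moscow University Press, 1993.

\bibitem{BT} D.~P. Bertsekas and P.~Tseng. Set intersection theorems and existence of optimal solutions. \emph{Math. Program.}, 110:287--314, 2007.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{D} M.~V. Dolgopolik. Smooth exact penalty functions: a general approach. arXiv:1801.06567.

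\bibitem{DUnif} M.~V. Dolgopolik. A unifying theory of exactness of linear penalty functions. arXiv:1802.00404.

\bibitem{DExt} M.~V. Dolgopolik. A unified approach to the global exactness of penalty and augmented Lagrangian functions II: extended exactness. arXiv:1710.01961.

\bibitem{DWell} M.~V. Dolgopolik. Exact penalty functions and global saddle points of augmented Lagrangians for well-posed constrained optimization problems. arXiv:2508.16462.

\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.

\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.

\bibitem{HN} W.~Huyer and A.~Neumaier. A new exact penalty function. \emph{SIAM J. Optim.}, 13:1141--1158, 2003.

\bibitem{JPT} L.~Jiao, T.-S. Pham, and N.~V. Tuyen. Exact penalty functions in optimization with unbounded constraint sets. arXiv:2507.03424.

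\bibitem{Klatte85} D.~Klatte. On the Lipschitz behavior of optimal solutions in parametric problems of quadratic optimization and linear complementarity. \emph{Optimization}, 16:819--831, 1985.

\bibitem{Klatte19} D.~Klatte. On a Frank--Wolfe type theorem in cubic optimization. \emph{Optimization}, 68:539--547, 2019.

\bibitem{MNS} J.~E. Mart\'{\i}nez-Legaz, D.~Noll, and W.~Sosa. Minimization of quadratic functions on convex sets without asymptotes. \emph{J. Convex Anal.}, 25:623--641, 2018.

\bibitem{Mirkil} H.~Mirkil. New characterizations of polyhedral cones. \emph{Canad. J. Math.}, 9:1--4, 1957.

\bibitem{Stewart} G.~W. Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.}, 112:189--193, 1989.

\bibitem{Todd} M.~J. Todd. A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. \emph{Oper. Res.}, 38:1006--1018, 1990.

\end{thebibliography}

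\end{document}
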